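\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent{\it #1.}\ }{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf Concentration in the rank metric and fluctuation formulas\\
for complex random matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
Any Borel function of an $N\times N$ GOE or GUE matrix which changes by at most one under perturbations of rank one is proved to have variance $O(\log N)$. The same bound is obtained for smooth, compactly supported linear statistics of any fixed polynomial, Hermitian or not, in Gaussian matrices and arbitrary deterministic matrices. In both cases the order is sharp. For a complex Ginibre matrix plus a deterministic matrix $A$ of bounded norm, the variance of such a statistic is shown to be $O(1)$. A Gaussian fluctuation formula with explicit mean and variance is then proved, under a condition on the smallest singular values of $A-z$ which is automatic when $A$ is normal. The statistic need not avoid the edges or singular points of the spectrum.
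\end{quote}

The eigenvalues of a large random matrix are much more rigid than independent points. Dyson and Mehta \cite{DM63} found that in the classical ensembles the number of eigenvalues in an interval has only logarithmic variance, while a smooth linear statistic $L_f=\sum_{j=1}^N f(\lambda_j)$ has variance of order one. The same rigidity lies behind universal conductance fluctuations \cite{Be97}. Forrester \cite{Fo99} asked what becomes of it when the eigenvalues are complex. For the Ginibre ensemble he proved that $L_f$ is asymptotically Gaussian if $f$ is radial. For general $f$ he predicted from electrostatics a Gaussian whose variance has a bulk and a surface part,
\begin{equation}\label{F}
\sigma^2=\frac1{4\pi}\int_{|z|<1}|\nabla f|^2\,d^2z+\sum_{n=1}^\infty n|f_n|^2,
\qquad f(e^{i\vartheta})=\sum_n f_ne^{in\vartheta}.
\end{equation}

Formula (\ref{F}) was proved by Rider and Vir\'ag \cite{RV07}. It has been extended to normal matrix models \cite{AHM15}, to the one-component plasma at all couplings \cite{LS18,BBNY19} and, with a fourth cumulant correction, to independent identically distributed entries \cite{CES23}. These proofs use either a Coulomb gas form of the eigenvalue density or local laws established for the model at hand. Physical models, such as that of QCD at nonzero chemical potential \cite{St96}, often combine Gaussian with deterministic matrices, and in general neither tool is then available. For polynomials in Gaussian matrices even the convergence of the eigenvalue density is recent \cite{Ha26,CKMYZ26}. For Hermitian polynomials, local laws bound the number variance by $N^\epsilon$ under stability conditions \cite{EKN20}, while the standard bound without such conditions is $O(N)$ \cite{GL09,BCC11}. For a Ginibre matrix plus a deterministic matrix the density and the outliers have been studied \cite{Sn02,BC16}, but we know of no analogue of (\ref{F}) for a general deterministic part.

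The bound $O(N)$ uses only the fact that a perturbation of rank one changes the counting function by a bounded amount. We show that this fact alone forces the Dyson--Mehta order $\log N$ (Theorem \ref{T1}). An averaged form of it survives for complex eigenvalues, and gives rigidity for all polynomial Gaussian models (Theorem \ref{T2}). When the noise is an additive Ginibre matrix we remove the logarithm (Theorem \ref{T3}) and find the fluctuation formula (Theorem \ref{T4}). No local law is used. Throughout, $N\ge2$, and $c,C$ denote positive absolute constants.

\medskip
We start with the Gaussian measure itself. Let $\mathbb H$ be the space of real symmetric, or of complex Hermitian, $N\times N$ matrices, with inner product $\langle Y,Y'\rangle=\Tr YY'$ and norm $|Y|$. Its standard Gaussian vector $H$ is a GOE or GUE matrix; the scale will play no role. A rank one perturbation can move all the eigenvalues of a non-Hermitian matrix a long way, so we measure its effect in the mean. For a bounded Borel function $F:\mathbb H\to\mathbb R$ put
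\[
\|F\|_*=\sup_{Y,Z}\int_0^1\Big|F(Y+\lambda Z)-\int_0^1F(Y+\lambda'Z)\,d\lambda'\Big|\,d\lambda ,
\]
where $Y,Z\in\mathbb H$ and $Z$ has rank one. This is the largest mean oscillation of $F$ on a segment with rank one direction. It is invariant under translation and dilation of the argument, and is not increased by averaging over translations.

\begin{theorem}\label{T1}
Let $F$ be Borel, with $|F|\le N$ and $\|F\|_*\le1$. Then for all $r\ge0$
\begin{equation}\label{tail}
\Pr\big(|F(H)-\E F(H)|\ge r\big)\le C\exp\Big(-\frac{c\,r^2}{r+\log N}\Big),
\end{equation}
and hence $\Var F(H)\le C\log N$. In particular these bounds hold for every Borel $F$ with $|F(Y)-F(Y')|\le\mathrm{rank}(Y-Y')$.
\end{theorem}

The last assertion follows by subtracting $F(0)$. The order is sharp, since the number of positive eigenvalues of a GUE matrix has variance asymptotic to $(2\pi^2)^{-1}\log N$ \cite{Gu05}. Taking $F$ to be a distance function gives a geometric form of the theorem: $H$ can be moved into any compact set of probability at least $\frac12$ by a perturbation whose expected rank is $O(\sqrt{\log N})$.

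The main step is a gradient bound for $F_t(Y)=\E F(Y+\sqrt tH)$ which does not depend on $N$. We represent a deterministic shift of arbitrary rank as the mean of a random shift of rank one. The likelihood ratio of the latter is estimated by the second moment calculation familiar from the detection of spiked matrices \cite{MRZ17,PWBM18}.

\begin{lemma}\label{L1}
If $F$ is bounded and Borel with $\|F\|_*\le1$, then $|\nabla F_t(Y)|\le72/\sqrt t$ for all $Y$ and all $t>0$.
\end{lemma}

\begin{proof}
The number $\Lambda=\sup_{t,Y}\sqrt t\,|\nabla F_t(Y)|$ is at most $\sup|F|$, and so is finite. Fix $t,Y$ and put $\Phi(H)=F_{t/2}(Y+\sqrt{t/2}\,H)$. Then $\|\Phi\|_*\le1$ and $|\nabla\Phi|\le\Lambda$. The Gaussian Poincar\'e inequality gives $\Var\Phi\le\Lambda^2$. Also $\E\nabla\Phi=\sqrt{t/2}\,\nabla F_t(Y)$.

Let $Q=\sum_je_jv_jv_j^*$ be the spectral decomposition of a positive semidefinite matrix with $|Q|=1$. With independent uniform signs, put
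\[
a=\sum_j\pm\sqrt{e_j}\,v_j,\qquad Z=aa^* .
\]
Then $Z$ has rank one and $\E Z=Q$. For an independent copy $Z'$ we have $\langle Z,Z'\rangle=\xi^2$, where $\xi=\sum_j\pm e_j$. Since $\sum e_j^2=1$, the even moments of $\xi$ are at most those of a standard Gaussian.

The law of $H+\lambda Z$ has density $\rho=\E_Z\exp(\lambda\langle Z,H\rangle-\lambda^2|Z|^2/2)$ relative to that of $H$. We have $\E\rho^2=\E e^{\lambda^2\xi^2}$, and the orthogonal projection of $\rho$ on affine functions is $1+\lambda\langle Q,H\rangle$. Hence, for $|\lambda|\le\frac12$,
\[
\E\big(\rho-1-\lambda\langle Q,H\rangle\big)^2=\E\big(e^{\lambda^2\xi^2}-1-\lambda^2\xi^2\big)
\le(1-2\lambda^2)^{-1/2}-1-\lambda^2\le4\lambda^4 .
\]
Put $h(\lambda)=\E\Phi(H+\lambda Z)=\E(\Phi\rho)$. The Cauchy--Schwarz inequality and Gaussian integration by parts give
\[
\big|h(\lambda)-h(0)-\lambda\langle Q,\E\nabla\Phi\rangle\big|\le2\lambda^2\Lambda .
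\]
On the other hand $h$ has mean oscillation at most one on every interval, so $|\int_{-1}^1x\,h(x/6)\,dx|\le2$. Together these show that
\[
\tfrac19|\langle Q,\E\nabla\Phi\rangle|\le2+\tfrac1{36}\Lambda .
\]
Any unit vector of $\mathbb H$ is a difference $Q_+-Q_-$ of positive semidefinite matrices with $|Q_+|+|Q_-|\le\sqrt2$. Therefore $\sqrt{t/2}\,|\nabla F_t(Y)|\le\sqrt2\,(18+\Lambda/4)$. Taking the supremum gives $\Lambda\le36+\Lambda/2$.
\end{proof}

If the variance is decomposed along the heat flow, as is usual for superconcentration \cite{Ch14}, Lemma \ref{L1} says that each dyadic range of $t$ contributes $O(1)$. A single further perturbation of rank one deals with all very small $t$ at once.

\medskip
\begin{proof}[Proof of Theorem \ref{T1}]
Put $\epsilon=N^{-2}e^{-r}$ and $t=\epsilon^6$. Let $Z=\epsilon aa^*/N$, where $a$ is a standard Gaussian vector in $\mathbb R^N$ or $\mathbb C^N$, so that $\E|Z|=\epsilon$. Let $\lambda$ be independent and uniform on $[1,2]$, and write $F^\sharp(Y)=\E F(Y+\lambda Z)$. We estimate the three terms in
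\[
F=(F-F^\sharp)+(F^\sharp-F_t^\sharp)+F_t^\sharp .
\]

For the first we use the John--Nirenberg inequality \cite{JN61}: if $g$ has mean oscillation at most one on all intervals, and $g_I$ is its mean on $I$, then the mean of $e^{c|g-g_I|}$ on $I$ is at most $C$. Fix $Z$, put $F^Z(Y)=\int_1^2F(Y+\lambda Z)\,d\lambda$, and condition $H$ to lie on a line $Y+xZ$. For $x\in[k,k+1]$, the value of $F^Z$ is within 3 of the mean of $F$ on $[k,k+3]$. Thus $\int_k^{k+1}e^{c|F-F^Z|}\,dx\le C$. The conditional density of $x$ is Gaussian with variance $|Z|^{-2}$, so its maxima on the intervals $[k,k+1]$, $k\in\mathbb Z$, sum to at most $1+|Z|$. Averaging over $Z$ and using Jensen's inequality, we get
\begin{equation}\label{p1}
\E e^{c|F(H)-F^\sharp(H)|}\le C .
\end{equation}

For the second term let $\phi^2$ be the density of $H$, let $\tau_h$ be translation by $h\in\mathbb H$, and let $\|\cdot\|$ be the norm of $L^2$ for Lebesgue measure. Unit directional derivatives of $\phi$ have norm $\frac12$, so $\|\tau_h\phi-\phi\|\le|h|/2$. It follows that $\Psi=(F\phi)^\sharp$ satisfies $\|\Psi-F^\sharp\phi\|\le N\epsilon$. If $\Xi\in\mathbb H$ has eigenvalues $\xi_j$, integration over $a$ gives
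\[
\big|\E e^{i\langle\Xi,\lambda Z\rangle}\big|\le\prod_j\Big(1+\frac{\epsilon^2\xi_j^2}{N^2}\Big)^{-1/4}\le\Big(\frac N{\epsilon|\Xi|}\Big)^{1/2}.
\]
Since $|e^{i\langle\Xi,h\rangle}-1|\le(2|\Xi||h|)^{1/2}$, Plancherel's theorem yields $\|\tau_h\Psi-\Psi\|\le N(2N|h|/\epsilon)^{1/2}$. Consequently
\[
\|(\tau_hF^\sharp-F^\sharp)\phi\|\le N\big(2\epsilon+(2N|h|/\epsilon)^{1/2}+|h|/2\big).
\]
Average over $h=\sqrt tH$, for which $\E|h|\le N\epsilon^3$. The result is
\begin{equation}\label{p2}
\big(\E|F^\sharp(H)-F_t^\sharp(H)|^2\big)^{1/2}\le4N^2\epsilon=4e^{-r}.
\end{equation}

For the third term let $H_s$ be Brownian motion in $\mathbb H$ with $H_1=H$. By Lemma \ref{L1}, the martingale $F^\sharp_{1+t-s}(H_s)$, $0\le s\le1$, has quadratic variation at most $72^2\log(1+1/t)\le C(r+\log N)$. Hence
\[
\Pr\big(|F_t^\sharp(H)-\E F_t^\sharp(H)|\ge r/4\big)\le2e^{-cr^2/(r+\log N)} .
\]
By (\ref{p1}) and (\ref{p2}), the other two terms have means $O(1)$, and for $r\ge4$ they exceed $r/4$ in modulus with probability at most $Ce^{-cr}$. This proves (\ref{tail}) for $r$ larger than an absolute constant. For smaller $r$ it is trivial.
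\end{proof}

We now apply this to eigenvalues. Let $X_1,\dots,X_g$ be independent $N\times N$ matrices, each from the GOE, the GUE, or the real or complex Ginibre ensemble. Let $J$ be a fixed noncommutative polynomial $p$ in these, their adjoints, and deterministic $N\times N$ matrices. Nothing is assumed about the deterministic matrices, not even a bound on their norms.

\begin{theorem}\label{T2}
There is a constant $C_p$, depending only on $p$, such that for every real $f\in C^2_c(\mathbb C)$ the linear statistic of the eigenvalues of $J$ satisfies
\begin{equation}\label{poly}
\Var L_f\le C_p\big(\|f\|_\infty+\|\Delta f\|_{L^1}\big)^2\log N .
\end{equation}
If $J$ is Hermitian for all values of the $X_i$, then the number $\mathcal N(x)$ of its eigenvalues in $(-\infty,x]$ satisfies
\[
\sup_x\Var\mathcal N(x)\le C_p\log N,\qquad \E\sup_x|\mathcal N(x)-\E\mathcal N(x)|\le C_p\log N .
\]
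\end{theorem}

\begin{proof}
Disjoint blocks above the diagonal of one GOE matrix $H$ of size $4gN$ provide independent real Ginibre matrices $B_i,B_i'$. Each $X_i$ can be realized as a linear combination of $B_i,B_i'$ and their transposes. When $H$ moves along $Y+\lambda Z$ with $Z$ of rank one, each $X_i$ and $X_i^*$ therefore moves linearly, in a direction of rank at most four. For a monomial $M_1\cdots M_k$ of $p$, the difference between the values at $\lambda$ and at $0$ is
\[
\sum_jM_1(0)\cdots M_{j-1}(0)\big(M_j(\lambda)-M_j(0)\big)M_{j+1}(\lambda)\cdots M_k(\lambda).
\]
So the range of $J(\lambda)-J(0)$ lies in a subspace which is independent of $\lambda$ and has dimension at most $C_p$. In a suitable basis only this many rows of $J(\lambda)$ depend on $\lambda$. Thus $\det(J(\lambda)-z)$ is a polynomial in $\lambda$ of degree at most $C_p$, and it is nonzero for all but finitely many $z$.

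The function $\log|\lambda-\zeta|$ of real $\lambda$ has bounded mean oscillation, uniformly in $\zeta\in\mathbb C$. Since
\begin{equation}\label{green}
L_f=\frac1{2\pi}\int\Delta f(z)\log|\det(J-z)|\,d^2z ,
\end{equation}
we obtain $\|L_f\|_*\le C_p\|\Delta f\|_{L^1}$. Also $|L_f|\le N\|f\|_\infty$, so Theorem \ref{T1} gives (\ref{poly}).

In the Hermitian case, interlacing shows that the number of eigenvalues in an open or closed half-line changes by at most $C_p$ under a rank one change of $H$. So Theorem \ref{T1} applies to it. The quantiles of $\E\mathcal N$ give $O(N)$ half-lines such that each $(-\infty,x]$ lies between two of them whose expected counts differ by at most one. A union bound in (\ref{tail}) proves the last estimate.
\end{proof}

The norm in (\ref{poly}) is invariant under dilations. The bound therefore holds on every scale, and at every point of the spectrum.

The logarithm in (\ref{poly}) cannot be removed, even for fixed smooth $f$ and bounded deterministic matrices. Let $N=n^2$, and let $J$ have $n\times n$ identity blocks just above the diagonal, the corresponding block $X'$ of a complex Ginibre matrix in the lower left corner, and zeros elsewhere. We take the entries of $X'$ to have variance $1/N$. This is a model of the above type, and $\det(z-J)=\det(z^n-X')$. By the exact result for radial statistics \cite{Ko92,Fo99}, the squared moduli of the eigenvalues of $X'$ are distributed as $\gamma_1/N,\dots,\gamma_n/N$, where the $\gamma_l$ are independent gamma variables of shape $l$. Let $f$ be radial and equal to $\log|z|$ for $\frac12\le|z|\le2$. Then $L_f=\frac12\sum_l\log(\gamma_l/N)$ except on an event whose probability is exponentially small in $n$. Both sides have polynomially bounded fourth moments, and $\Var\log\gamma_l\sim1/l$. Hence $\Var L_f\sim\frac18\log N$.

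\medskip
A variance of order one thus requires some assumption on how the noise enters. From now on we take
\[
J=A+X ,
\]
where $A$ is deterministic and $X$ has independent centred complex Gaussian entries of variance $1/N$. We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$, also for $2N\times2N$ matrices. The operator norm is $\|B\|$, and $\|B\|_2^2=\tr B^*B$. In view of (\ref{green}), the basic quantities are
\[
U_t(Y)=\E\log|\det(Y+\sqrt tX)|,\qquad\cR_t(Y)=\E(Y+\sqrt tX)^{-1},
\]
which are related by $dU_t=\re\Tr(\cR_t\,dY)$.

These can be evaluated exactly for finite $N$. (An exact expression for the eigenvalue density, in terms of contour integrals, was given by Hikami and Pnini \cite{HP98}.) Since $\cR_t(uYv)=v^*\cR_t(Y)u^*$ for unitary $u,v$, it suffices to take $Y=\diag(s_1,\dots,s_N)$ with $s_j\ge0$. Let $\omega_1,\dots,\omega_N$ be independent exponential variables of mean one, and put
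\[
S(x)=\frac1N\sum_{j=1}^N\frac{\omega_j}{s_j^2+x},\qquad\mathbf x=\min\{x\ge0:S(x)\le1/t\}.
\]

\begin{lemma}\label{L2}
We have $\cR_t(Y)=\diag(s_jd_j)$, where $d_j=\E[\omega_j/(s_j^2+\mathbf x)]$.
\end{lemma}

\begin{proof}
By scaling we may take $t=N$. Put $W=Y+\sqrt NX$, and let $W'$ consist of its last $N-1$ rows. Let $n$ be a unit vector in the kernel of $W'$, and put $\nu_j=|n_j|^2$. The first column of $W^{-1}$ is $n/(s_1n_1+\xi)$, where $\xi$ is a standard complex Gaussian independent of $n$. In particular $W^{-1}$ is integrable. Its mean commutes with diagonal unitary matrices, and so is diagonal. From $\E(\zeta+\xi)^{-1}=(1-e^{-|\zeta|^2})/\zeta$ we obtain
\begin{equation}\label{w11}
\E(W^{-1})_{11}=s_1\int_0^1e^{-\alpha s_1^2}\Pr(\nu_1>\alpha)\,d\alpha .
\end{equation}

To find the law of $\nu$, put $y_1=0$ and $y_j=s_j^2$ for $j\ge2$. Let $B$ and $B_0$ be the restrictions of $W'$ and $\E W'$ to $n^\perp$. By the polar decomposition, Lebesgue measure for $W'$ is proportional to $|\det B|^2\,dB\,dn$, where $dn$ is the invariant measure on projective space. Under $dn$ the vector $\nu$ is uniform on the simplex. Its true density is therefore proportional to $e^{-\sum y_j\nu_j}\E|\det(B_0+\Xi)|^2$, where $\Xi$ has independent standard complex Gaussian entries. Diagonalizing $B_0$ and expanding in principal minors gives
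\[
\E|\det(B_0+\Xi)|^2=\int_0^\infty e^{-x}\det(B_0^*B_0+x)\,dx .
\]
Here $B_0^*B_0$ is the compression of $\diag(y_j)$ to $n^\perp$, so
\[
\det(B_0^*B_0+x)=\prod_j(y_j+x)\,\sum_j\frac{\nu_j}{y_j+x}.
\]
This is the Jacobian of the bijection $(x,\nu)\mapsto\omega$ onto the positive orthant defined by $\omega_j=(y_j+x)\nu_j$. Moreover $\sum\omega_j=x+\sum y_j\nu_j$. Hence $\nu_1$ has the law which $\omega_1/(s_1^2+\mathbf x)$ has when $s_1=0$.

For $0<\alpha<1$ let $x_\alpha$ be the least $x\ge0$ with $\sum_{j\ge2}\omega_j/(s_j^2+x)\le1-\alpha$. For any $s_1$,
\[
\frac{\omega_1}{s_1^2+\mathbf x}>\alpha\quad\Longleftrightarrow\quad\omega_1>\alpha(s_1^2+x_\alpha).
\]
Indeed the left side forces $\mathbf x\ge x_\alpha$. The converse is clear if $\mathbf x\le x_\alpha$. If $\mathbf x>x_\alpha$, then at $\mathbf x$ the full sum equals one while the sum over $j\ge2$ is less than $1-\alpha$, which again gives the left side. The probability of this event is $e^{-\alpha s_1^2}\E e^{-\alpha x_\alpha}=e^{-\alpha s_1^2}\Pr(\nu_1>\alpha)$. So the integral in (\ref{w11}) is $d_1$.
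\end{proof}

The lemma says that $2U_1$ has derivative $d_j$ with respect to $s_j^2$. So does the expectation in the next formula, since the maximum there is attained at $\mathbf x$. An additive constant drops out of (\ref{green}). Hence, if $s_j(z)$ are the singular values of $A-z$, the mean of $L_f$ is exactly
\begin{equation}\label{mean}
\mu=\frac1{4\pi}\int\Delta f(z)\;\E\max_{x\ge0}\Big(\sum_{j=1}^N\omega_j\log\big(s_j(z)^2+x\big)-Nx\Big)\,d^2z .
\end{equation}
Since $s_j^2d_j\le1$ and $N^{-1}\sum d_j\le1/t$, the lemma also gives, for every $Y$,
\begin{equation}\label{apriori}
\|Y\cR_t(Y)\|\le1,\qquad\|\cR_t(Y)\|_2^2\le1/t .
\end{equation}

To treat the variance, let $X_s$ be the matrix Brownian motion with $X_1=X$. By It\^o's formula, the martingale $\cM_s=\E(L_f\,|\,X_s)$ has quadratic variation
\begin{equation}\label{qv}
d\langle\cM\rangle_s=\frac{ds}{4\pi^2}\iint\Delta f(z)\Delta f(w)\,q_s(z,w)\,d^2z\,d^2w ,
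\end{equation}
where
\[
q_s(z,w)=\tfrac12\re\tr\big[\cR_{1-s}(A-z+X_s)\,\cR_{1-s}(A-w+X_s)^*\big].
\]
By (\ref{apriori}), $|q_{1-t}|\le1/(2t)$, which just fails to be integrable. However the two factors in $q$ are approximate eigenvectors, for left multiplication by one matrix, with different eigenvalues $z$ and $w$. This would make them nearly orthogonal if the matrix were normal. The next lemma shows that for gradients of rapidly varying functions normality is not needed.

\begin{lemma}\label{L3}
Let $F,F'$ be smooth real functions with bounded gradients on a Euclidean space, and let $K$ be a linear operator on that space. With respect to the standard Gaussian measure,
\begin{align*}
|\E\langle\nabla F,\nabla F'\rangle|\le{}&\|(K-1)\nabla F\|_{L^2}\|\nabla F'\|_{L^2}+\|\nabla F\|_{L^2}\|K\nabla F'\|_{L^2}\\
&+\|K\|\,(\Var F)^{1/2}\,\|\nabla F'\|_{L^2}.
\end{align*}
\end{lemma}

\begin{proof}
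In the Hermite expansion, the part of $\nabla F$ of degree $k-1$ corresponds isometrically to a symmetric tensor $a_k$ of order $k$, on whose first index $K$ acts. Also $\Var F=\sum_{k\ge1}|a_k|^2/k$. Define $a_k'$ in the same way from $F'$. Let $K_j$ denote $K$ acting on the $j$th index, and put $\bar K=k^{-1}\sum_jK_j$. By symmetry,
\[
|(\bar K-1)a_k|\le|(K_1-1)a_k|,\qquad|\bar Ka_k'|\le|K_1a_k'| .
\]
Moreover $[\bar K,\bar K^*]=k^{-2}\sum_j[K_j,K_j^*]\le\|K\|^2/k$, so that
\[
|\bar K^*a_k'|\le|K_1a_k'|+k^{-1/2}\|K\|\,|a_k'| .
\]
Now write $\langle a_k,a_k'\rangle=\langle(1-\bar K)a_k,a_k'\rangle+\langle a_k,\bar K^*a_k'\rangle$, sum over $k$, and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{T3}
Let $M\ge1$ and $\|A\|\le M$, and let $f$ be a real $C^2$ function supported in $|z|\le M$. Then for $J=A+X$ and every $N$,
\[
\Var L_f\le C\iint|\Delta f(z)|\,|\Delta f(w)|\log\frac{4M}{|z-w|}\,d^2z\,d^2w .
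\]
\end{theorem}

\begin{proof}
Let $t\le\frac14$ and $\epsilon=\sqrt t$, and condition on $B=A+X_{1-t-\epsilon}$. The matrix $X$ is a standard Gaussian vector for the real inner product $2N\re\Tr Y^*Y'$. We apply Lemma \ref{L3} with
\[
F(X)=U_t(B-z+\sqrt\epsilon X),\qquad F'(X)=U_t(B-w+\sqrt\epsilon X),
\]
and with $K$ equal to right multiplication by $(B-w)^*/(\bar z-\bar w)$. Then $K-1$ is right multiplication by $(B-z)^*/(\bar z-\bar w)$.

We have $\nabla F=\sqrt\epsilon\,\cR^*/(2N)$ with $\cR=\cR_t(B-z+\sqrt\epsilon X)$, and similarly for $F'$. Thus $\E\langle\nabla F,\nabla F'\rangle=\epsilon\,\E(q_{1-t}\,|\,B)$. By (\ref{apriori}),
\[
|\nabla F|^2\le\frac\epsilon{2t},\qquad\|(B-z)\cR\|_2\le1+\sqrt{\frac\epsilon t}\,\|X\|,\qquad\Var F\le\int_t^{t+\epsilon}\frac{du}{2u},
\]
and the same bounds hold with $F'$ and $w$. As $\E\|X\|^2\le C$, both $\|(K-1)\nabla F\|_{L^2}$ and $\|K\nabla F'\|_{L^2}$ are at most $C\epsilon t^{-1/2}/|z-w|$. Using also $\E\|B-w\|\le CM$, we find
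\[
|\E q_{1-t}(z,w)|\le\frac C{|z-w|}\Big(\frac{\sqrt\epsilon}t+M\sqrt{\frac{\log(1/t)}{\epsilon t}}\Big).
\]
Hence
\begin{equation}\label{decor}
|\E q_{1-t}(z,w)|\le\min\Big(\frac1{2t},\ \frac{CM\,t^{-4/5}}{|z-w|}\Big).
\end{equation}
For $\frac14\le t\le1$ the second bound follows from the first. Integrate over $t$, splitting at $t=(|z-w|/4M)^5$, and substitute in (\ref{qv}).
\end{proof}

We can now pass to the fluctuation formula. For a matrix $Y$ and a number $\eta\ge0$ put $D=(YY^*+\eta^2)^{-1}$, $\tilde D=(Y^*Y+\eta^2)^{-1}$ and $R=Y^*D=\tilde DY^*$. These form the usual Hermitized resolvent
\[
G=\begin{pmatrix}-i\eta&Y\\Y^*&-i\eta\end{pmatrix}^{-1}=\begin{pmatrix}i\eta D&R^*\\R&i\eta\tilde D\end{pmatrix}.
\]
For $Y=A-z$ let $\eta_z$ be the least $\eta\ge0$ with $\tr D\le1$, and denote the resulting matrices by $D_z,\tilde D_z,R_z,G_z$. Thus $\eta_z\le1$, and $\tr D_z=1$ whenever $\eta_z>0$. Define
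\begin{equation}\label{Tdef}
T(z,w)=\begin{pmatrix}\tr R_z^*R_w&\eta_z\eta_w\,\tr D_zD_w\\ \eta_z\eta_w\,\tr\tilde D_z\tilde D_w&\tr R_zR_w^*\end{pmatrix},
\qquad\varepsilon(z)=\frac{\|D_z\|}N\le1 .
\end{equation}

\begin{theorem}\label{T4}
Fix $M$ and $f$ as in Theorem \ref{T3}. Let $A=A_N$ be any sequence with $\|A\|\le M$ such that
\begin{equation}\label{hyp}
\int|\Delta f(z)|\,\varepsilon(z)\,d^2z\to0\qquad(N\to\infty).
\end{equation}
Let $\mu$ be given by (\ref{mean}), and put
\begin{equation}\label{var}
\sigma^2=-\frac1{16\pi^2}\iint\Delta f(z)\Delta f(w)\log\det\big(1-T(z,w)\big)\,d^2z\,d^2w .
\end{equation}
Then $\sigma^2$ is bounded in $N$, $\Var L_f-\sigma^2\to0$, and for every real $k$
\[
\E e^{ik(L_f-\mu)}-e^{-k^2\sigma^2/2}\to0 .
\]
Condition (\ref{hyp}) holds for all $f$ if the matrices $A$ are normal, or if they have the form $B\otimes1_n$ with $n\to\infty$.
\end{theorem}

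To interpret (\ref{hyp}), note that $\varepsilon(z)\ge\kappa$ is possible only if the number of singular values of $A-z$ in $[0,(\kappa N)^{-1/2}]$ is at least one and at most $2/\kappa$. What is excluded is that a few isolated singular values are this small on a set of positive area. Some such condition is needed. Bordenave and Capitaine \cite{BC16} give non-normal examples in which the eigenvalues in a hole of the limiting spectrum converge to the zeros of a Gaussian analytic function. A nonnegative $f$ supported there has a non-Gaussian limit.

The proof uses the random characteristics of von Soosten and Warzel \cite{vSW19}. Similar flows for products of two resolvents were used for $A=0$ in \cite{CES24}.

\medskip
\begin{proof}[Proof of Theorem \ref{T4}]
For any $(Y,\eta)$ write
\[
m=\tr D=\|R\|_2^2+\|\eta D\|_2^2,\qquad\theta=N^{-2}\Tr|G|^4=2N^{-2}\Tr D^2 .
\]

{\it Step 1: bounds on $T$.} By the Cauchy--Schwarz inequality, the absolute row sums of $T$ are at most $\sqrt{m_zm_w}\le1$. So its eigenvalues lie in the closed unit disk. Put $b=(T_{12}+T_{21})/2\ge0$ and $e=\frac14\|G_z-G_w\|_2^2$. Expanding the square gives $1-\re T_{22}\ge b+e$. Since $T_{11}=\overline{T_{22}}$ and $T_{12}T_{21}\le b^2$, we have
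\begin{equation}\label{lower}
\det(1-T)\ge e(e+2b),\qquad e\ge c\,M^{-4}|z-w|^2 .
\end{equation}
The bound on $e$ follows from $G_w^{-1}-G_z^{-1}=G_z^{-1}(G_z-G_w)G_w^{-1}$, because these inverses have norm at most $3M$.

For $|\lambda|\le1$ and $0\le s\le1$, the number $|1-s\lambda|$ is at least $1-s$ and at least $\frac12|1-\lambda|$. Therefore
\[
\bar q_s:=\tfrac14\Tr\big[T(1-sT)^{-1}\big]=-\tfrac14\frac d{ds}\log\det(1-sT)
\]
satisfies
\begin{equation}\label{qbar}
|\bar q_{1-t}|\le\min\Big(\frac1{2t},\ \frac{CM^8}{|z-w|^4}\Big)\le\frac{CM^2t^{-3/4}}{|z-w|}.
\end{equation}
Formula (\ref{var}) is the integral of (\ref{qv}) over $0\le s\le1$, with $q_s$ replaced by $\bar q_s$. In particular $\sigma^2$ is bounded.

{\it Step 2: comparison of $\cR_t$ with $R$.} Let $Y$ have singular values $s_j$. Both $s_j^2d_j$ and $s_j^2/(s_j^2+\eta^2)$ lie in $[0,1]$, so Lemma \ref{L2} gives
\[
\|\cR_t(Y)-R\|_2^2\le\frac1N\sum_j\Big|d_j-\frac1{s_j^2+\eta^2}\Big|\le\E|S(\mathbf x)-S(\eta^2)| .
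\]
The second inequality holds because all terms of $S(\mathbf x)-S(\eta^2)$ have the same sign. Now $S(\mathbf x)=\min(S(0),1/t)$ lies between $S(\eta^2)$ and $1/t$, while $S(\eta^2)$ has mean $m$ and variance $\theta/2$. Hence
\begin{equation}\label{compare}
\|\cR_t(Y)-R\|_2^2\le\sqrt\theta+\begin{cases}|m-1/t|,&\eta>0,\\(m-1/t)_+,&\eta=0.\end{cases}
\end{equation}

{\it Step 3: the flow.} Fix $\delta\in(0,1)$ and $z,w$. Take $Y=A-z+X_s$, and let $\eta$ solve $d\eta=-\eta m\,ds$, starting from $\eta_z$. Then $\eta$ remains zero or remains positive. Do the same for $w$. We distinguish the resulting quantities by superscripts, and let $T_s$ be the matrix (\ref{Tdef}) formed from them. Stop at time $1-\delta$, or earlier if $m^z$ or $m^w$ reaches $2/\delta$, or if $\theta^z$ or $\theta^w$ reaches one. In this step $o(1)$ means convergence to zero in probability as $\varepsilon(z)+\varepsilon(w)\to0$. It is uniform in time and in $N,A,z,w$.

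Let $P_1,P_2$ be the two block projections, and let $\mathcal X$ have off-diagonal blocks $X_s,X_s^*$ and zero diagonal blocks. The It\^o rule is
\[
d\mathcal X\,B\,d\mathcal X=\sum_{l=1}^2P_{3-l}\,\tr(P_lB)\,ds .
\]
For $B=G$ the right side is $i\eta m\,ds$. Our choice of $d\eta$ therefore cancels the drift of $G$, and
\[
dG=-G\,d\mathcal X\,G .
\]
It follows that the drift of $\tr(GG^*GG^*)$ is a sum of products of two traces, containing $j$ and $6-j$ resolvents with $2\le j\le4$. By H\"older's inequality each product is at most $\tr|G|^2\,\tr|G|^4$ in modulus. Thus $\theta$ has drift at most $Cm\theta$, and the stopped process $e^{-2Cs/\delta}\theta$ is a nonnegative supermartingale. Initially $\theta^z\le2\varepsilon(z)$, and likewise for $w$. The maximal inequality gives $\theta^z+\theta^w=o(1)$.

The entries of $T_s$ are $(T_s)_{jl}=\tr(P_jG^zP_{3-l}G^{w*})$. The It\^o rule then gives
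\[
dT_s=T_s^2\,ds+d\mathcal Z_s ,
\]
where $\mathcal Z$ is a martingale. Each entry of $d\mathcal Z$ has the form $\tr(B\,d\mathcal X)$ with $B$ cubic in the resolvents. By H\"older's inequality its quadratic variation grows at rate at most
\[
CN^{-3}\Tr\big(|G^z|^6+|G^w|^6\big)\le C(\theta^z+\theta^w)^{3/2}.
\]
So $\mathcal Z=o(1)$. The absolute row sums of $T_s$ are at most $2/\delta$, and Gronwall's inequality yields
\[
T_s=T(1-sT)^{-1}+o(1).
\]
The same holds for the pairs $(z,z)$ and $(w,w)$, where both row sums of $T_s$ equal $m$. Thus
\[
m^z=\frac{m_z}{1-sm_z}+o(1)\le\frac1\delta+o(1),
\]
and similarly for $w$. With probability tending to one there is therefore no early stop.

Recall that $m_z\le1$, with equality if $\eta_z>0$. So the right side of (\ref{compare}), with $t=1-s$, is $o(1)$. It follows that
\[
q_s=\tfrac14\Tr T_s+o(1)=\bar q_s+o(1),\qquad0\le s\le1-\delta .
\]

{\it Step 4: the limit.} Let $\sigma_\delta^2$ be (\ref{var}) with $T$ replaced by $(1-\delta)T$. For $s\le1-\delta$, both $q_s$ and $\bar q_s$ are bounded by $1/(2\delta)$. Step 3 and (\ref{hyp}) therefore give $\E|\langle\cM\rangle_{1-\delta}-\sigma_\delta^2|\to0$. As $\langle\cM\rangle_{1-\delta}$ is bounded uniformly in $N$, the identity
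\[
\E\exp\big(ik(\cM_{1-\delta}-\mu)+\tfrac12k^2\langle\cM\rangle_{1-\delta}\big)=1
\]
shows that both limits in the theorem hold with $\cM_{1-\delta}$ and $\sigma_\delta^2$ in place of $L_f$ and $\sigma^2$. By (\ref{decor}) and (\ref{qbar}), uniformly in $N$,
\[
\E(L_f-\cM_{1-\delta})^2=O(\delta^{1/5}),\qquad\sigma^2-\sigma_\delta^2=O(\delta^{1/4}).
\]
Let $N\to\infty$ and then $\delta\to0$.

{\it Step 5: the two sufficient conditions.} If $A=B\otimes1_n$, then $n\|D_z\|\le\Tr D_z\le N$, so $\varepsilon\le1/n$.

Now let $A$ be normal, with eigenvalues $a_j$. Fix $\kappa>0$, put $r=(\kappa N)^{-1/2}$ and $V=\{z:\varepsilon(z)\ge\kappa\}$, and let $N$ be so large that $r<1$. The set $V$ is covered by the disks of radius $r$ about the $a_j$. For $z\in V$ we have $\eta_z\le r$, and so
\[
\int_V\frac{d^2w}{|z-w|^2+r^2}\le C\sum_j\frac{r^2}{|z-a_j|^2+r^2}\le Cr^2N=\frac C\kappa .
\]
For $\ell\le1$, cover $V$ by $CM^2/\ell^2$ disjoint squares of diameter $\ell$. By the Cauchy--Schwarz inequality, the pairs in $V\times V$ at distance at most $\ell$ have measure at least $c\ell^2|V|^2/M^2$. Integrating against $\ell^{-3}\,d\ell$ over $[r,1]$ gives
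\[
c\,\frac{|V|^2}{M^2}\log\frac1r\le\iint_{V\times V}\frac{d^2z\,d^2w}{|z-w|^2+r^2}\le\frac{C|V|}\kappa .
\]
So the area $|V|$ tends to zero for each $\kappa$, which proves (\ref{hyp}).
\end{proof}

The bulk term of (\ref{F}) is present in (\ref{var}) with the same coefficient for every $A$. To see this, let $\Omega=\{z:\eta_z>0\}$. This open set plays the role of the unit disk, and $\eta_z$ is real analytic on it by the implicit function theorem. For $z,w\in\Omega$ the equations $\tr\tilde D_z=1$ and $\tr D_w=1$ can be rewritten as
\begin{align*}
1-T_{22}&=\eta_w^2\,\tr\tilde D_z\tilde D_w+(\bar z-\bar w)\,\tr\tilde D_zR_w^*,\\
1-T_{11}&=\eta_z^2\,\tr D_zD_w-(\bar z-\bar w)\,\tr R_z^*D_w .
\end{align*}
Multiplying them shows that $\det(1-T)$, as a power series in $z,\bar z,w,\bar w$ about a diagonal point, is divisible by $\bar z-\bar w$. Being real, it is also divisible by $z-w$, and hence by $|z-w|^2$. The quotient is positive by (\ref{lower}), since $b>0$ on $\Omega\times\Omega$. Thus $\log\det(1-T)=2\log|z-w|+h(z,w)$, with $h$ real analytic on $\Omega\times\Omega$. For $f$ supported in $\Omega$ we conclude that
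\[
\sigma^2=\frac1{4\pi}\int|\nabla f|^2\,d^2z-\frac1{16\pi^2}\iint f(z)f(w)\,\Delta_z\Delta_wh(z,w)\,d^2z\,d^2w .
\]
All dependence on $A$ is contained in the smooth kernel of the second term.

We end with two tests of (\ref{var}). First take $A=0$. Put $\hat z=z$ inside the unit disk and $\hat z=1/\bar z$ outside it. Then $\eta_z^2=(1-|z|^2)_+$ and $\det(1-T)=|1-\hat z\overline{\hat w}|^2-\eta_z^2\eta_w^2$, which equals $|z-w|^2$ when both points are inside. Therefore
\[
-\tfrac12\log\det(1-T)=\mathbf 1_{\{|z|,|w|<1\}}\log\Big|\frac{1-z\bar w}{z-w}\Big|+\re\sum_{n=1}^\infty\frac{(\hat z\overline{\hat w})^n}n .
\]
The first term is the Green function of the disk. It contributes $\frac1{4\pi}$ times the Dirichlet integral of the difference between $f$ and its harmonic extension from the circle, that is $\frac1{4\pi}\int_{|z|<1}|\nabla f|^2\,d^2z-\sum_{n\ge1}n|f_n|^2$. Since $\int\Delta f\,\hat z^n\,d^2z=-4\pi nf_{-n}$, the second term contributes $2\sum_{n\ge1}n|f_n|^2$. The sum is (\ref{F}).

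Second, let $A$ be arbitrary and let $f(z)=\re z$ for $|z|\le\|A\|+3$. Apart from an event of exponentially small probability, $L_f=\re\Tr(A+X)$, which is Gaussian with variance $\frac12$. On the support of $\Delta f$ we have $\eta_z=0$. There $\log\det(1-T)$ is the real part of a series in $z^{-j}\bar w^{-l}$, $j,l\ge1$, whose first term is $-2/(z\bar w)$. As $\int\Delta f\,z^{-j}\,d^2z=-2\pi\delta_{j1}$, formula (\ref{var}) gives $\sigma^2=\frac12$, as it should.

\end{document}
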